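# α-well-posedness under affine constraints for variational inequalities defined by bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities defined by a real-valued, everywhere defined, continuous, subodd and pseudomonotone bifunction. In the direction variable it is positively homogeneous with degree $0<\rho<2$, but not necessarily convex. Suppose that, in an $n$-dimensional space, the problems on all affine subspaces of two dimensions $1\le j<k<n$ form α-well-posed families. We prove that the inequality is then solvable on every nonempty closed convex set, and that for $j=1$ it is the variational inequality of a strictly pseudomonotone set-valued operator. None of the dimensions $1$, $n-2$, $n-1$ suffices alone. For strongly monotone bifunctions that are Lipschitz in the first variable, on a Hilbert space of dimension at least three, we prove a quantitative version. If $\alpha>0$, then α-approximating solutions on all planes yield α-approximating solutions on all nonempty closed convex sets, with a loss independent of the dimension. Applications to quasivariational inequalities are given.

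**AMS subject classifications**: 49J40, 49K40, 47H05

**Key words**: α-well-posedness, bifunctions, affine constraints, pseudomonotone operators, quasivariational inequalities

## 1. Introduction

The notion of α-well-posedness was developed for variational inequalities given by operators by Lignola and Morgan [14] and Del Prete, Lignola and Morgan [4]. Lalitha and Mehta [13] studied inequalities in which the pairing $\langle Ax,d\rangle$ is replaced by a bifunction $h(x,d)$, and Fang and Hu [5] considered their parametric well-posedness. Hu, Fang and Huang [7] characterized α-well-posedness of parametric quasivariational inequalities defined by bifunctions. They work with continuity, suboddness, pseudomonotonicity and homogeneity, and impose no convexity on $h(x,\cdot)$. The existence of exact or approximate solutions is part of each of their criteria.

Known existence theorems use convexity of $h(x,\cdot)$ or a substitute of KKM type (see [1]). John [9] proved that proper quasimonotonicity of an operator is equivalent to solvability of its Minty inequality on all compact convex sets, and Bianchi and Pini [2] treated equilibrium problems in the same spirit. These conditions concern polytopes of all dimensions. It is natural to ask how much convexity well-posedness itself forces. We ask this for the simplest parametric family, in which the parameter is an affine constraint. A solution $x$ on an affine subspace only tells us that $h(x,\cdot)$ vanishes in certain directions.

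Two classical theorems answer special cases. Let $J$ be the duality map of a smooth norm on $R^n$, $n\ge3$, and let $h(x,d)=\langle Jd,x\rangle$. Solvability on all hyperplanes means that every linear hyperplane is the range of a projection of norm one. By the Blaschke–Kakutani theorem [10] the norm is then Euclidean, so $h$ is bilinear. A local form of that theorem is due to Ivanov, Mamaev and Nordskova [8]. Next, let $h(x,d)=\langle x,d\rangle-f(d)$ on a Hilbert space, with $f$ homogeneous. Approximate solvability on all planes means that $f$ is nearly linear on each two-dimensional subspace. By Kalton's theorem that Hilbert spaces are K-spaces [11] (see also [3]), $f$ is then nearly linear on the whole space. In both cases $h$ is affine in $x$ and has a prescribed form.

In this paper we prove counterparts of both theorems for bifunctions of no prescribed form. In Section 3 we show that, in finite dimensions, α-well-posedness on the affine subspaces of two proper dimensions produces an underlying operator. In Section 4 we obtain a dimension-free estimate for strongly monotone Lipschitz bifunctions on Hilbert spaces. It extends the continuous Hilbert space case of Kalton's theorem to nonlinear dependence on $x$ and to convex constraints. In Section 5 we use these results to supply, on compact convex domains, the nonemptiness required in [7].

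## 2. Preliminaries and notations

Throughout, $X$ is a real Banach space, $B(z,r)$ is a closed ball, and $\alpha\ge0$ is fixed. A *$k$-flat* is an affine subspace of finite dimension $k$.

**Definition 1.** *A continuous function $h:X\times X\to R$ satisfies* (H) *if, for some $0<\rho<2$ and all $x,y,d\in X$ and $t>0$,*

*(i) $h(x,td)=t^\rho h(x,d)$ (positive homogeneity);*

*(ii) $h(x,d)+h(x,-d)\ge0$ (suboddness);*

*(iii) $h(x,y-x)\ge0$ implies $h(y,x-y)\le0$ (pseudomonotonicity).*

We assume (H) from now on. For a nonempty convex set $C$, the Stampacchia and Minty problems are

$$SVI(h,C):\ \text{find } x\in C \text{ with } h(x,x-y)\le0,\ \forall y\in C,$$
$$MVI(h,C):\ \text{find } x\in C \text{ with } h(y,x-y)\le0,\ \forall y\in C.$$

By [7, Lemmas 1–3] they have the same solutions, and these do not change if the right-hand side is replaced by $\frac\alpha2\|x-y\|^2$. We call them *solutions on $C$*. A solution on $C$ is also a solution on every convex subset containing it.

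We parametrize the $k$-flats by $F(p)=a+\operatorname{span}\{v_1,\dots,v_k\}$, where $p=(a,v_1,\dots,v_k)$ and the $v_i$ are linearly independent. The definitions of [7] then take the following form.

**Definition 2.** *Let $p_i\to p$. A sequence $\{x_i\}$ is α-approximating if $d(x_i,F(p_i))\to0$ and, for some $\epsilon_i\downarrow0$,*

$$h(x_i,x_i-y)\le\frac\alpha2\|x_i-y\|^2+\epsilon_i,\quad\forall y\in F(p_i).\tag{1}$$

*We say that $W_k$ holds if the family of problems on $k$-flats is α-well-posed. This means that every $k$-flat $F$ has a unique solution $s(F)$, and every sequence as above converges to $s(F(p))$.*

One may use $h(y,x_i-y)$ in (1) instead. Everything below holds for either choice. Under $W_k$, the point $s(F)$ depends continuously on $F$. Conditions (H) and $W_k$ are preserved by translations and by restriction to a flat of dimension at least $k$.

Define the cone of descent directions

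$$N(x)=\{d\in X:h(x,d)<0\}.$$

The map $N$ has open graph, and $0\notin N(x)$.

**Lemma 1.** *A point $x\in C$ is a solution on $C$ if and only if $C\cap(x+N(x))=\emptyset$. If $d\in N(x)$, then $d\in N(x-td)$ for all $t\ge0$.*

**Proof.** Let $h(x,d)\ge0$ and $t>0$. Pseudomonotonicity gives $h(x+td,-d)\le0$, and suboddness gives $h(x+td,d)\ge0$. This proves the second assertion by contraposition. Letting $t\to0$ gives $h(x,-d)\le0$. Conversely, $h(x,-d)\le0$ implies $h(x,d)\ge0$ by suboddness. Taking $d=y-x$ proves the first assertion. □

The next lemma is a version of a theorem of Shafer and Sonnenschein [16].

**Lemma 2.** *Let $K\subset X$ be nonempty, compact and convex. Let $S:K\to2^K$ be lower semicontinuous, with closed graph and nonempty convex values. Let $\Omega:K\to2^X$ have open graph and satisfy $0\notin\operatorname{conv}\Omega(x)$ for all $x$. Then there is $x\in S(x)$ with $S(x)\cap(x+\Omega(x))=\emptyset$.*

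**Proof.** Suppose not. The set $\Delta=\{x:x\in S(x)\}$ is compact. By Michael's theorem [15], each point of the graph of $S$ lies on a continuous selection. Hence there are open sets $U_1,\dots,U_m$ covering $\Delta$ and continuous selections $g_i$ of $S$ with $g_i(x)-x\in\Omega(x)$ on $U_i$. Put $U_0=K\setminus\Delta$ and let $g_0$ be any continuous selection.

Take a partition of unity $\{\phi_i\}$ subordinate to $\{U_i\}$. The selection $\sum\phi_ig_i$ has a fixed point $x$ by Schauder's theorem. Then $x\in\Delta$, so $\phi_0(x)=0$, and $0=\sum\phi_i(x)(g_i(x)-x)\in\operatorname{conv}\Omega(x)$. This is a contradiction. □

**Lemma 3.** *Let $V\neq\{0\}$ be a Euclidean space. Let $u$ be a continuous map from its unit sphere to $V$ with $u(-\nu)=u(\nu)$ and $u(\nu)\perp\nu$. Then $u$ has a zero.*

**Proof.** This is clear if $\dim V=1$. Otherwise, if $u$ has no zero, then $u/\|u\|$ is homotopic to the identity and has degree one. But an even self-map of a sphere has even degree. □

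## 3. α-well-posedness and the underlying operator

In this section $\dim X=n<\infty$. We fix an auxiliary inner product, to which unit vectors and orthogonality refer. The orthogonal projection onto a subspace $V$ is denoted by $\pi_V$.

**Lemma 4.** *Let $W_k$ hold and $1\le k<l\le n$. Then every $l$-flat has at most one solution. If every $l$-flat has a solution, then $W_l$ holds.*

**Proof.** Two solutions on an $l$-flat lie in a common $k$-flat inside it, so they coincide.

Let $p_i\to p$ be parameters of $l$-flats, let $\bar x$ be the solution on $F(p)$, and let $\{x_i\}$ be α-approximating. Choose $y_i,z_i\in F(p_i)$ with $y_i\to\bar x$ and $x_i-z_i\to0$. Let $G_i\subset F(p_i)$ be a $k$-flat through $y_i$ and $z_i$, parametrized by $y_i$ and an orthonormal frame.

Every subsequence has a further subsequence along which the frames converge. The limit flat $G$ satisfies $\bar x\in G\subset F(p)$, so $s(G)=\bar x$. Along this subsequence $\{x_i\}$ is α-approximating for $G$, and so it converges to $\bar x$. Hence $x_i\to\bar x$. □

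**Lemma 5.** *Let $n\ge3$. Assume that $W_{n-1}$ holds and that every $(n-2)$-flat has at most one solution. Then:*

*(i) every flat $F\ne X$, including every point, lies in a hyperplane $H$ with $s(H)\in F$;*

*(ii) if $x=s(H)$ for a hyperplane $H$, then $N(x)$ lies in one of the two open half-spaces bounded by $H-x$;*

*(iii) there is exactly one solution on $X$.*

**Proof.** (i) Let $F=a+V$. Apply Lemma 3 in $V^\perp$ to $u(\nu)=\pi_{V^\perp}(s(a+\nu^\perp)-a)$.

(ii) We may take $x=0$ and $H=e^\perp$. By Lemma 1, $N(0)\cap H=\emptyset$. Suppose that $a,b\in N(0)$ and $\langle e,a\rangle>0>\langle e,b\rangle$. Let $\mathcal G$ be the set of linear hyperplanes containing $a$ or $b$. It is connected, being the union of two projective spaces which meet because $n\ge3$.

Let $G\in\mathcal G$. Then $s(G)\ne0$, since $G$ meets $N(0)$. Also $s(G)\notin H$, since otherwise $0$ and $s(G)$ would be two solutions on the $(n-2)$-flat $G\cap H$. Thus $\langle e,s(G)\rangle$ has constant sign on $\mathcal G$.

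By (i), some $G\supset Ra$ has $s(G)=ta$. As $a\notin N(ta)$, Lemma 1 gives $t>0$, so the sign is positive. The same argument with $b$ shows that it is negative, a contradiction.

(iii) Suppose that $N(x)\neq\emptyset$ for all $x$. Let $U_\pm$ be the set of unit vectors $\nu$ such that $\pm\langle\nu,d\rangle>0$ for some $d\in N(s(\nu^\perp))$. These sets are open, and by (ii) they partition the sphere. Since $U_-=-U_+$, this contradicts connectedness. So a solution on $X$ exists. It is unique because any two points lie in a hyperplane. □

The conclusion of the next lemma is known in economics as the weak axiom of revealed preference.

**Lemma 6.** *Under the assumptions of Lemma 5, let $0$ be the solution on $X$. Let $H=\{z:\langle\nu,z\rangle=c\}$ and $H'=\{z:\langle\omega,z\rangle=c'\}$, where $\nu,\omega$ are unit vectors and $c,c'>0$. If $x=s(H)$ and $y=s(H')$ are distinct, then*

$$\langle\nu,y-x\rangle<0\quad\text{or}\quad\langle\omega,x-y\rangle<0.$$

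**Proof.** Suppose that $\langle\nu,y\rangle\ge c$ and $\langle\omega,x\rangle\ge c'$. Then $\nu\ne-\omega$. Also $\nu\neq\omega$, since otherwise $c=c'$ and $x=y$. Hence $\Lambda z=(\langle\nu,z\rangle,\langle\omega,z\rangle)$ maps $X$ onto $R^2$. With $e_\theta=(\cos\theta,\sin\theta)$, define hyperplanes $H_\theta$ and a continuous function $g$ by

$$H_\theta=\{z:\Lambda z-(c,c')\in Re_\theta\},\qquad\Lambda s(H_\theta)-(c,c')=g(\theta)e_\theta.$$

We have $H_0=H'$ and $H_{\pi/2}=H$, so $g(0)\ge0$ and $g(\pi/2)\ge0$. For some $\theta_0\in(0,\pi/2)$ the hyperplane $H_{\theta_0}$ contains $0$. Its solution is $0$, so $g(\theta_0)<0$. Therefore $g(\theta_1)=g(\theta_2)=0$ for some $0\le\theta_1<\theta_0<\theta_2\le\pi/2$.

The points $s(H_{\theta_1})$ and $s(H_{\theta_2})$ are solutions on $H\cap H'$, so they are the same point $w\neq0$. By Lemma 5(ii), $\Lambda N(w)$ lies in one of the four open sectors cut out by $Re_{\theta_1}$ and $Re_{\theta_2}$. Since $w\in H_{\theta_0}$ is not the solution there, this sector meets $Re_{\theta_0}$. It therefore misses both coordinate axes. Thus $w$ is a solution on both $H$ and $H'$, which gives $x=w=y$, a contradiction. □

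For $A:X\to2^X$, the problem $VI(A,C)$ is to find $x\in C$ such that some $\nu\in A(x)$ satisfies $\langle\nu,y-x\rangle\ge0$ for all $y\in C$. We call $A$ *strictly pseudomonotone* if, for $x\ne y$, $\nu\in A(x)$ and $\omega\in A(y)$,

$$\langle\nu,y-x\rangle\ge0\ \Longrightarrow\ \langle\omega,y-x\rangle>0.\tag{2}$$

**Theorem 1.** *Let $\dim X=n$, and let $h$ satisfy* (H), *$W_j$ and $W_k$ for some $1\le j<k<n$. Then:*

*(i) $W_l$ holds for all $j\le l\le n$, and $0\notin\operatorname{conv}N(x)$ for all $x$.*

*(ii) There is an upper semicontinuous, strictly pseudomonotone $A:X\to2^X$ with nonempty compact convex values such that, for every nonempty closed convex $C$, the problem $VI(A,C)$ has exactly one solution, and this point solves $SVI(h,C)$ and $MVI(h,C)$.*

*(iii) If $j=1$, these three problems have the same solutions for every convex $C$, and*

$$h(x,d)<0\iff\max_{\nu\in A(x)}\langle\nu,d\rangle<0.$$

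**Proof.** *Step I: flats.* By $W_j$ and Lemma 4, every flat of dimension at least $j$ has at most one solution. Suppose that $W_l$ holds with $k\le l<n$. Lemma 5(iii), applied inside each $(l+1)$-flat, gives a solution on that flat. So $W_{l+1}$ holds by Lemma 4.

By induction, Lemma 5 applies to $X$ itself. Its part (i) shows that every proper flat has a solution, and Lemma 4 gives $W_l$ for all $l\ge j$. Its parts (i) and (ii) show that each $N(x)$ lies in an open half-space bounded by a linear hyperplane. This proves (i).

*Step II: the operator.* Translate so that $0$ is the solution on $X$. Put

$$\Sigma(x)=\{\nu\text{ unit}:\langle\nu,d\rangle\le0,\ \forall d\in N(x)\},\qquad A(x)=\operatorname{conv}\Sigma(x).$$

The values of $\Sigma$ are nonempty by Step I, and its graph is closed because that of $N$ is open. Hence $A$ is upper semicontinuous with nonempty compact convex values. Since $N(x)$ is open, each $\nu\in\Sigma(x)$ is strictly negative on it, and so $x=s(x+\nu^\perp)$. The set $A(0)$ is the unit ball. For $x\neq0$ we have $N(x)\ne\emptyset$, so every element of $A(x)$ is a positive multiple of an element of $\Sigma(x)$.

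We claim that

$$\langle\nu,x\rangle>0,\quad\forall x\ne0,\ \nu\in\Sigma(x).\tag{3}$$

If $\langle\nu,x\rangle=0$, then $x+\nu^\perp$ has the two solutions $0$ and $x$. Suppose that $\langle\nu,x\rangle<0$, and take $d\in N(x)$. By Lemmas 5(i) and 1, some hyperplane $H'\supset x+Rd$ has solution $y=x+td$ with $t>0$. Then $\langle\nu,y\rangle<0$, so $y\neq0$ and hence $0\notin H'$. We have $\langle-\nu,y-x\rangle>0$, while $x-y$ is parallel to $H'$. This contradicts Lemma 6, applied to $H'$ and to $x+\nu^\perp$ with normal $-\nu$. Thus (3) holds.

Now (2) follows from (3) and Lemma 6 if $x,y\ne0$, and from (3) alone otherwise.

*Step III: solutions.* Let

$$\Omega(x)=\{d:\max_{\nu\in A(x)}\langle\nu,d\rangle<0\}.$$

This map has open graph. Its values are convex cones with $0\notin\Omega(x)\supset N(x)$. For convex $C$ and $x\in C$,

$$x\text{ solves }VI(A,C)\iff C\cap(x+\Omega(x))=\emptyset.\tag{4}$$

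The forward implication is clear, and both sides hold for $x=0$. If $x\ne0$ and the right side holds, separation gives a unit vector $\nu$ that is nonpositive on $\Omega(x)$ and nonnegative on $C-x$. Then $\nu\in\Sigma(x)$, which proves (4).

By (4) and Lemma 1, a solution of $VI(A,C)$ is a solution on $C$. It is unique by (2). For compact $C$ it exists by (4) and Lemma 2.

Let $C$ be closed and unbounded. For large $i$, let $x_i$ solve $VI(A,C\cap B(0,i))$. If $\|x_i\|<i$ for some $i$, then $x_i$ solves $VI(A,C)$. Otherwise we may assume that $x_i/i\to v\neq0$, a recession direction of $C$. For $y\in C$ and $\omega\in A(y)$, (2) gives $\langle\omega,y-x_i\rangle>0$ for large $i$. Hence $\langle\omega,v\rangle\le0$.

Fix $y_0\in C$. By Lemma 5(i) and (ii), there are $y_1\in y_0+Rv$ and $\nu\in\Sigma(y_1)$ with $\langle\nu,v\rangle=0$. For large $t$ the point $y=y_1+tv$ lies in $C$, and (2) gives $\langle\omega,v\rangle>0$ for $\omega\in A(y)$. This contradiction proves (ii).

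*Step IV: the case $j=1$.* Suppose that $d\in\Omega(x)\setminus N(x)$. Then $-d\notin N(x)$, because $-d\notin\Omega(x)$. So $x$ is the unique solution on the line $x+Rd$. By Lemma 5(i), $x=s(H)$ for a hyperplane $H$ containing this line. By Lemma 5(ii), one of the unit normals $\nu$ of $H$ lies in $\Sigma(x)$. Since $\langle\nu,d\rangle=0$, this contradicts $d\in\Omega(x)$. Thus $N=\Omega$, and (iii) follows from (4). □

We next show that a single dimension need not suffice. In the rest of this section $X$ is Euclidean and $n\ge3$.

**Lemma 7.** *Let $\rho=1$ and $|h(x,d)-\langle x,d\rangle|\le(c\|x\|+M)\|d\|$ with $c<1$. Then $W_k$ holds if and only if every $k$-flat has exactly one solution.*

**Proof.** Only sufficiency needs proof. Let $\{x_i\}$ be α-approximating. Choose $a_i,z_i\in F(p_i)$ with $\{a_i\}$ bounded and $x_i-z_i\to0$. If $\|x_i\|\to\infty$ along a subsequence, test (1) with $y=z_i-(z_i-a_i)/\|z_i-a_i\|$. Then $x_i-y=x_i/\|x_i\|+o(1)$. The left side, in either form, is at least $(1-c-o(1))\|x_i\|$, while the right side is bounded.

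So $\{x_i\}$ is bounded. Passing to the limit in (1) shows that each cluster point is a solution on $F(p)$. □

**Example 1.** Let $h(x,d)=\langle x,d\rangle-f(d)$, where $f$ is continuous, odd, positively homogeneous with degree one and nonlinear. Each line has exactly one solution, so $W_1$ holds. There is no solution on $X$.

The next two examples use a supermajority voting rule (compare [6]). Let $A_1,\dots,A_{k+2}:X\to X$ be continuous and monotone. Consider the interval between the second smallest and the second largest of the numbers $\langle A_lx,d\rangle$, and let $h(x,d)$ be its point nearest to $0$. This is an odd, homogeneous, nondecreasing function of these numbers, so $h$ is monotone and satisfies (H) with $\rho=1$. We have $d\in N(x)$ exactly when at least $k+1$ of the numbers are negative.

Put $\mathcal R(q_1,\dots,q_{k+2})=\bigcap_i\operatorname{conv}\{q_l:l\ne i\}$. By separation,

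$$x\text{ is a solution on }x+V\iff0\in\mathcal R(\pi_VA_1x,\dots,\pi_VA_{k+2}x).\tag{5}$$

In a space of dimension at most $k$, the set $\mathcal R$ is nonempty by Radon's theorem. If the $q_l$ affinely span a $k$-dimensional space, it is a single point. Indeed, their affine dependence $\gamma$ is then unique up to a factor, and we normalize it by $\sum\gamma_l^-=1$. The convex coefficient vectors representing a given $q\in\mathcal R$ form a segment $[\lambda,\lambda+t\gamma]$ with $t\ge0$, and every coordinate vanishes somewhere on it. Hence $\lambda_l=0$ if $\gamma_l\ge0$, and $\lambda_l+t\gamma_l=0$ if $\gamma_l\le0$. So $\lambda=t\gamma^-$, $t=1$ and $q=\sum\gamma_l^-q_l$.

**Example 2.** Let $k=n-1$ and $A_lx=x-b_l$, where the $b_l$ are the vertices of an $n$-simplex. By (5), every hyperplane has exactly one solution, so $W_{n-1}$ holds by Lemma 7. There is no solution on $X$, because the facets of a simplex have no common point.

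**Example 3.** Let $k=n-2$ and let $e$ be a unit vector. Take affinely independent $b_1,\dots,b_n\in e^\perp$ with $\|b_l\|\le1/2$, and put $A_lx=x-\langle x,e\rangle b_l$. Let $\dim V=k$ and $a\perp V$. By (5), the point $a+v$ with $v\in V$ is a solution on $a+V$ exactly when

$$v\in\langle a+v,e\rangle\,\mathcal R_V,\qquad\mathcal R_V=\mathcal R(\pi_Vb_1,\dots,\pi_Vb_n).$$

If $e\notin V$, then $\pi_V(e^\perp)=V$. So $\mathcal R_V$ is one point, of norm at most $1/2$, and the contraction principle gives exactly one $v$. If $e\in V$, then $\mathcal R_V\subset e^\perp$ and $a\perp e$, so $v=0$ is the only solution. Thus $W_{n-2}$ holds by Lemma 7.

The vectors $A_le=e-b_l$ form a basis. Define $d_i$ by $\langle A_le,d_i\rangle=-1$ for $l\ne i$ and $\langle A_ie,d_i\rangle=n-1$. Then $\sum d_i=0$, and $d_i\in N(x)$ for all $x$ near $e$. Let $C$ be a small closed ball about $e$ in $e+\operatorname{span}\{d_i\}$. At each point of $C$ some $d_i$ is a feasible direction. Hence there is no solution on $C$.

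**Remark 1.** By Theorem 1, the set of $k\in\{1,\dots,n-1\}$ for which $W_k$ holds is empty, a singleton, or an interval ending at $n-1$. Examples 1–3 give the singletons $\{1\}$, $\{n-1\}$ and $\{n-2\}$. We do not know whether a singleton $\{k\}$ with $2\le k\le n-3$ can occur.

## 4. Dimension-free estimates for α-approximating solutions

In this section $X$ is a real Hilbert space with $3\le\dim X\le\infty$. Besides (H) we assume that, for some $0<\mu\le L$ and all $x,y,d$,

$$h(x,y-x)+h(y,x-y)\le-\mu\|x-y\|^{1+\rho},\qquad|h(x,d)-h(y,d)|\le L\|x-y\|\,\|d\|^\rho.\tag{6}$$

No modulus of continuity in $d$ is assumed. Put $\kappa=L/\mu$ and

$$\sigma(x,d)=-\mu^{-1}h(x,d/\|d\|),\quad d\neq0.$$

In the first inequality of (6), take $y=x+td$, divide by $t^\rho$ and let $t\to0$. Together with suboddness, this shows that $\sigma$ is odd in $d$. Moreover, $\sigma$ is $\kappa$-Lipschitz in $x$, and

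$$\|x-y\|\le\sigma(x,y-x)+\sigma(y,x-y),\quad x\ne y.\tag{7}$$

Equivalently, $\sigma(x,d)\ge t+\sigma(x+td,d)$ for $\|d\|=1$ and $t\ge0$. Each $\sigma(x,\cdot)$ is bounded, since $h(x,\cdot)$ is homogeneous and continuous at $0$.

We call $x\in C$ a *$\delta$-solution on $C$* if $\sigma(x,y-x)\le\delta$ for all $y\in C\setminus\{x\}$. In Lemmas 8–10 we assume that $\delta>0$ and that every 2-flat has a $\delta$-solution. We put

$$\delta_1=(1+2\kappa)\delta,\qquad\beta=(1+\kappa)^2\delta_1\le12\kappa^3\delta.$$

**Lemma 8.** *If $\sigma(x,a)>\beta$ and $\sigma(x,b)>\beta$, then $a+b\in N(x)$.*

**Proof.** If $a$ and $b$ are dependent, oddness shows that they have the same direction, and we are done. Otherwise take $x=0$ and work in a three-dimensional subspace containing $a$ and $b$.

For a plane $\Pi$ through $0$, let $U(\Pi)$ be the convex hull of the $\delta$-solutions on $\Pi$. By (7) its diameter is at most $2\delta$, so its points are $\delta_1$-solutions on $\Pi$. By (7) again,

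$$\sigma(0,u)\ge\|u\|-\delta_1,\quad\forall u\in U(\Pi)\setminus\{0\}.\tag{8}$$

The sets of $\delta$-solutions are thus uniformly bounded, and they form a map with closed graph. Hence $U$ is upper semicontinuous with nonempty compact convex values. Recall that such a map sends connected sets to connected sets.

Each line $Rc$ lies in a plane $\Pi$ with $U(\Pi)\cap Rc\ne\emptyset$. Indeed, let $e_\theta$, $0\le\theta\le\pi$, run through half of the unit circle of $c^\perp$. The numbers $\langle u,e_\theta\rangle$ with $u\in U(\operatorname{span}\{c,e_\theta\})$ form an interval. Since $e_\pi=-e_0$, this interval contains $0$.

Suppose that $\sigma(0,a+b)\le0$. Then $\sigma(0,c)=0$ for some $c=a+tb$ with $t>0$. Choose a plane $\Pi_0\supset Rc$ and $w\in U(\Pi_0)\cap Rc$. By (8), $\|w\|\le\delta_1$. Hence

$$|\sigma(0,d)|\le(1+\kappa)\delta_1,\quad\forall d\in\Pi_0\setminus\{0\}.\tag{9}$$

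In particular $a,b\notin\Pi_0$. They lie on opposite sides of $\Pi_0$, since $c\in\Pi_0$.

Let $\Pi$ contain $a$ or $b$, and let $u\in U(\Pi)$. Then $\beta<\delta_1+\kappa\|u\|$, so $\|u\|>(2+\kappa)\delta_1$. By (8), $\sigma(0,u)>(1+\kappa)\delta_1$, and by (9), $u\notin\Pi_0$. These planes form a connected set, so all such points $u$ lie on the same side of $\Pi_0$.

However, one of them is a multiple of $a$ and another is a multiple of $b$. Both multiples are positive, because $\sigma(0,u)>0$. This is a contradiction. □

For $r\ge0$, define the cones $N_r(z)=\bigcap_{y\in B(z,r)}N(y)$. By the Lipschitz condition,

$$\sigma(z,d)>\kappa r\ \Longrightarrow\ d\in N_r(z).\tag{10}$$

Conversely, if $d\in N_r(z)$, then (7) gives $\sigma(y,d)>r-\|y-z\|$ on $B(z,r)$. So Lemma 8 yields $N_r(z)+N_r(z)\subset N_{r-\beta}(z)$ for $r\ge\beta$. By induction, for $r\ge i\beta$,

$$\text{every convex combination of at most }2^i\text{ elements of }N_r(z)\text{ lies in }N_{r-i\beta}(z).\tag{11}$$

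Together with Carathéodory's theorem, (11) would give a loss logarithmic in the dimension. We remove it by showing that averaging orthogonal directions increases the radius. Setting a gain from orthogonality against a logarithmic loss is the idea of [11]. The enlargement of the ball is suggested by the doubling property of the monotone maps studied by Kovalev [12].

Let $q$ be the least integer such that $m:=2^q-1\ge40\kappa^2$. Then $q+1\le2\log_2(13\kappa)$.

**Lemma 9.** *Let $r\ge8\kappa^2q\beta$. Let $d_1,\dots,d_m$ be orthonormal, with all segments $[d_i,d_l]$ contained in $N_r(0)$. Then*

$$v=\frac1m\sum_{i=1}^md_i\in N_{r'}(0),\qquad r'=\Big(1+\frac1{9\kappa^2}\Big)r.$$

**Proof.** Note that $r'^2\le r^2(1+1/(4\kappa^2))\le\frac54r^2$. Let $\|y\|\le r'$. The point $v$ lies in the polytope

$$\{w\in\operatorname{conv}\{d_1,\dots,d_m\}:\langle w,y\rangle=\langle v,y\rangle\},$$

so it is a convex combination of at most $m$ of its vertices. Each vertex $w$ lies on a segment $[d_i,d_l]$. Hence $w\in N_r(0)$ and $\|w\|\ge1/\sqrt2$. For $e=w/\|w\|$ we get

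$$\langle e,y\rangle\le\sqrt2\,\|v\|\,\|y\|\le r'\sqrt{2/m}\le\frac r{4\kappa}.$$

With $t=r/(2\kappa)$, it follows that $\|y+te\|^2\le r^2(1+3/(4\kappa^2))$. So $y+te$ is within distance $3r/(8\kappa^2)$ of $B(0,r)$, where $\sigma(\cdot,w)>0$. Therefore

$$\sigma(y,w)\ge t+\sigma(y+te,w)>\frac r{2\kappa}-\frac{3r}{8\kappa}=\frac r{8\kappa}\ge\kappa q\beta.$$

By (10), every vertex lies in $N_{q\beta}(y)$. By (11), $v\in N(y)$. □

**Lemma 10.** *Let $\tau=456\,\kappa^6\log_2(13\kappa)\,\delta$. Then $0\notin\operatorname{conv}\{d\neq0:\sigma(z,d)>\tau\}$ for every $z\in X$.*

**Proof.** A convex combination involves finitely many vectors, so we may assume that $z=0$ and $3\le\dim X<\infty$. Write $N_r=N_r(0)$. These cones are open. Put $r_0=19\kappa^2(q+1)\beta$. Since $\kappa r_0\le\tau$, by (10) it suffices to prove that $0\notin\operatorname{conv}N_{r_0}$.

Suppose that $0\in\operatorname{conv}N_{r_1}$ for some $r_1\ge r_0$. Let $V$ be a subspace of codimension at most $m$. By Carathéodory's theorem in $X/V$, some convex combination of at most $m+1=2^q$ elements of $N_{r_1}$ lies in $V$. By (11), $V$ meets $N_{r_1-q\beta}$.

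Given a linear hyperplane $H$, we can therefore choose successively orthonormal vectors $d_1,\dots,d_m\in H\cap N_{r_1-q\beta}$. By (11), the segments joining them lie in $N_r$, where

$$r=r_1-(q+1)\beta\ge18\kappa^2(q+1)\beta.$$

By Lemma 9, $H$ meets $N_{r'}$, where $r'=r+r/(9\kappa^2)\ge r_1+(q+1)\beta$. An open set that meets every linear hyperplane has $0$ in its convex hull, by separation. Thus $0\in\operatorname{conv}N_{r'}$.

Repeating the argument, we find that $N_r\neq\emptyset$ for arbitrarily large $r$. This is impossible, since $\sigma(0,\cdot)$ is bounded and exceeds $r$ on $N_r$. □

Following the sets of α-approximating solutions in [7], put

$$T(C,\epsilon)=\Big\{x\in C:h(x,x-y)\le\frac\alpha2\|x-y\|^2+\epsilon,\ \forall y\in C\Big\}.$$

**Theorem 2.** *Let $X$ be a Hilbert space of dimension at least three, let $h$ satisfy* (H) *and* (6), *and put $\Gamma=3000\,\kappa^7\log_2(13\kappa)$. Let $C\subset X$ be nonempty, closed and convex.*

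*(i) If $\delta\ge0$ and every 2-flat has a $\delta$-solution, then $C$ has a $\Gamma\delta$-solution.*

*(ii) If $\alpha>0$, $\epsilon\ge0$ and $T(\Pi,\epsilon)\ne\emptyset$ for every 2-flat $\Pi$, then $T(C,\Gamma^{2/(2-\rho)}\epsilon)\ne\emptyset$.*

**Proof.** (i) First let $\delta>0$. By Lemma 10, $Q(x)=\operatorname{conv}\{d:\sigma(x,d)>\tau\}$ is an open convex cone, possibly empty, which does not contain $0$.

*Step I.* Fix $y_0\in C$. For each finite set $E\subset C$ containing $y_0$, Lemma 2 gives a $\tau$-solution $x_E$ on $\operatorname{conv}E$. By (7), $\|x_E-y_0\|\le\tau+\sup\sigma(y_0,\cdot)$. So a subnet converges weakly to some $\bar x\in C$.

Let $y\in C$ and $\|y-\bar x\|>2\tau$. Eventually $y\in E$ and $\|y-x_E\|>2\tau$, and then (7) gives $x_E-y\in Q(y)$. Hence $\bar x-y\in\operatorname{cl}Q(y)$. Since $\operatorname{cl}Q(y)+Q(y)\subset Q(y)$, we obtain

$$y-\bar x\notin Q(y)\quad\text{whenever }y\in C,\ \|y-\bar x\|>2\tau.\tag{12}$$

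*Step II.* Put

$$Q'=\operatorname{conv}\{d:\sigma(\bar x,d)>(1+3\kappa)\tau\},\qquad Z=C\cap(\bar x+Q').$$

We have $Q'\subset Q(y)$ for all $y\in B(\bar x,3\tau)$. It follows that $Z\subset B(\bar x,2\tau)$. Otherwise, moving a point of $Z$ towards $\bar x$ would give $y\in Z$ with $2\tau<\|y-\bar x\|\le3\tau$, contrary to (12).

If $Z=\emptyset$, let $x^*=\bar x$. If not, choose a continuous linear functional that is positive on $Q'$, and let $x^*$ maximize it on the weakly compact set $\operatorname{cl}Z$. A point of $C\cap(x^*+Q')$ would lie in $Z$ and give a larger value. So in both cases $C\cap(x^*+Q')=\emptyset$ and $\|x^*-\bar x\|\le2\tau$. For $y\in C\setminus\{x^*\}$ we get

$$\sigma(x^*,y-x^*)\le\sigma(\bar x,y-x^*)+2\kappa\tau\le6\kappa\tau\le\Gamma\delta.$$

If $\delta=0$, the case just proved gives a $1/i$-solution on $C$ for each $i$. These points form a Cauchy sequence by (7), and their limit is a solution.

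(ii) Let

$$\psi(\delta)=\sup_{t\ge0}\Big(\mu\delta t^\rho-\frac\alpha2t^2\Big).$$

Since $\alpha>0$ and $0<\rho<2$, we have $\psi(\delta)=c\,\delta^{2/(2-\rho)}$ with $0<c<\infty$. Also $h(x,x-y)=\mu\|x-y\|^\rho\sigma(x,y-x)$. So every $\delta$-solution on $C$ lies in $T(C,\psi(\delta))$. On a flat the converse holds, because $y$ runs through whole rays. Now apply (i) with $\psi(\delta)=\epsilon$. □

**Remark 2.** For $h(x,d)=\langle x,d\rangle-f(d)$ and $C=X$, Theorem 2(i) is the continuous case of the theorem of Kalton [11] recalled in the introduction. We do not claim that the dependence of $\Gamma$ on $\kappa$ is optimal.

By Example 1, planes cannot be replaced by lines in Theorem 2. The assumption $\dim X\ge3$ is also needed.

**Example 4.** On $R^2$, let $h(x,0)=0$ and

$$h(x,d)=\langle x,d\rangle+2\sin(3\theta)\,|x_1d_2-x_2d_1|,$$

where $\theta$ is the polar angle of $d\neq0$. The second term is odd in $d$ and is unchanged when $x$ moves in the direction $d$. So (H) and (6) hold with $\rho=\mu=1$ and $L=3$. The origin is a solution on the only 2-flat. The directions $\theta=\pi/2$, $7\pi/6$ and $11\pi/6$ lie in $N(x)$ for all $x$ near $(1,0)$. Hence a small closed disc about this point has no solution.

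## 5. Conditions for α-well-posedness of quasivariational inequalities

Let $P$ be a normed space, $K\subset X$, $h:P\times X\times X\to R$ and $S:P\times K\to2^K$. Write $h_p=h(p,\cdot,\cdot)$. The problems $SQVI_p(h,S)$ and $MQVI_p(h,S)$ of [7] ask for a point $x\in S(p,x)$ that solves $SVI(h_p,S(p,x))$ and $MVI(h_p,S(p,x))$, respectively. Such a family is α-well-posed *in the generalized sense* if each problem has a solution and each α-approximating sequence has a subsequence converging to one. We can now verify this by tests that involve neither $S$ nor convexity of $h$.

**Theorem 3.** *Let $K$ be a nonempty compact convex subset of a Banach space $X$. Let $S$ be lower semicontinuous, with closed graph and nonempty convex values, and let each $h_p$ satisfy* (H).

*(i) If $h_p$ satisfies $W_j$ and $W_k$ for some integers $1\le j<k<\dim X$, then $SQVI_p(h,S)$ and $MQVI_p(h,S)$ have a solution.*

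*(ii) If $X$ is Euclidean, $h$ is continuous and the assumption of (i) holds for every $p$, then both families are α-well-posed in the generalized sense.*

*(iii) If $X$ and $h_p$ satisfy the assumptions of Theorem 2(ii) with $\epsilon>0$, then there is $x\in S(p,x)$ such that*

$$h(p,x,x-y)\le\frac\alpha2\|x-y\|^2+\Gamma^{2/(2-\rho)}\epsilon,\quad\forall y\in S(p,x).$$

**Proof.** (i) Let $N$ be the descent map of $h_p$. A point $x$ and finitely many elements of $N(x)$ lie in a subspace of finite dimension greater than $k$. Theorem 1(i), applied in such subspaces, gives $0\notin\operatorname{conv}N(x)$. Now apply Lemma 2 with $\Omega=N$, and then Lemma 1.

(ii) Solutions exist by (i). An α-approximating sequence lies in $K$, so it has a subsequence converging to some $x$. Since $S$ has closed graph, $x\in S(p,x)$. Lower semicontinuity of $S$ and continuity of $h$ allow passage to the limit in the approximate inequalities, as in [7, Theorems 11 and 12]. By [7, Lemmas 2 and 3], $x$ is a solution.

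(iii) Choose $\delta$ with $\psi(\delta)=\epsilon$. By Lemma 10, Lemma 2 applies to $\Omega(x)=\{d\ne0:\sigma(x,d)>\tau\}$. It gives a point $x$ that is a $\tau$-solution on $S(p,x)$. Since $\tau\le\Gamma\delta$, the conclusion follows as in Theorem 2(ii). □
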